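\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\V}{\mathcal V}
\newcommand{\Risk}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sign}{sign}

\title{The Optimal Temperature and the Critical Width of Variational Bayesian ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
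Mean-field variational inference underfits in wide Bayesian neural networks, and the usual remedy is to raise the likelihood to a power $1/T>1$. We ask whether some temperature makes the variational posterior contract around the true regression function when the width $M$ exceeds the sample size $n$. For single-hidden-layer leaky ReLU networks with standard Gaussian priors and inputs of dimension $d\geq3$, we prove that the squared Hellinger risk of every optimal Gaussian mean-field approximation is, up to constant factors,
\[
\min\Bigl\{1,\ \frac{TM}{n}+\frac1n\Bigl(\frac{n}{T^2M}\Bigr)^{d/3}\Bigr\},
\]
whenever $M\geq n\log n$ and both $M$ and $1/T$ are at most polynomial in $n$. For ReLU, the same holds up to a polylogarithmic factor. For both activations, the approximation is consistent if and only if $n^{(d-3)/(2d)}M^{-1/2}\ll T\ll n/M$. Tempering therefore restores consistency exactly when $M=o(n^{1+3/d})$, and beyond this width even a temperature chosen by an oracle fails. Below it, the best temperature decreases with the width as $M^{-(d+3)/(2d+3)}$. When the truth is drawn from the prior, the exact untempered posterior is consistent at every width and is polynomially more accurate than the best tempered approximation.
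\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian neural network (BNN) with suitably scaled Gaussian priors converges to a Gaussian process as its width grows, so that Bayesian inference gives no reason to limit the width to the amount of data \citep{Neal1996}. In practice, the posterior is often replaced by a product of Gaussians that maximizes the evidence lower bound (ELBO) \citep{Graves2011,Blundell2015}. This mean-field approximation is much less tolerant of width.

\paragraph{Prior dominance and tempering.}
For a fixed dataset and an odd activation, the optimal mean-field predictive distribution converges to the prior as the width $M$ grows \citep{Coker2022}. Practitioners counter underfitting by multiplying the Kullback-Leibler (KL) term of the ELBO by a temperature $T<1$, which amounts to tempering the likelihood \citep{Osawa2019,Wenzel2020}. With $n$ observations, temperatures of order $n/M$ have been proposed by \citet{Huix2022}, for networks normalized by $1/M$, and by \citet{Harvey2026}. The former authors point out that their limiting posterior does not concentrate as $n$ grows.

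\paragraph{Two temperature scales.}
The closest work to ours is that of \citet{Zhang2026}. They solve the tempered problem for single-hidden-layer linear networks normalized by $M^{-1/2}$, with the data fixed and $M\to\infty$. The predictive mean starts to fit the data at $T\asymp M^{-1/2}$, while the predictive variance only starts to shrink at $T\asymp M^{-1}$. At that point the mean has lost all regularization and equals the least-squares fit, so no power-law schedule reproduces both moments of the exact posterior. In a linear model this mismatch has little statistical cost, because least squares is consistent. In a nonlinear network, an unregularized mean interpolates the noise. The gap between the two scales may then prevent the approximation from learning the regression function at any temperature.

\paragraph{Frequentist guarantees.}
General contraction theorems for tempered variational posteriors concern likelihood powers at most one \citep{Alquier2020,Yang2020}. The results for neural networks are upper bounds, either with fewer parameters than observations \citep{Bhattacharya2021} or with sparse or heavy-tailed priors \citep{Cherief2020,Bai2020,Castillo2024}. Among point estimators, overparameterized shallow ReLU networks with tuned weight decay are nearly minimax optimal \citep{YangZhou2024}. Fitting the noise in fixed dimension is known to be inconsistent for Sobolev kernels \citep{Rakhlin2019,Buchholz2022,Haas2023} and for univariate minimum-norm ReLU networks \citep{Joshi2024}. To our knowledge, no earlier work decides whether a cold variational posterior of an overparameterized network with the usual Gaussian prior can be consistent.

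\paragraph{Question and setting.}
We ask which temperatures make the variational posterior contract around the truth, which of them is best, and how wide the network can be before none remains. We study single-hidden-layer ReLU and leaky ReLU networks with biases in the $M^{-1/2}$ scaling, with both layers trained, in nonparametric regression with fixed input dimension $d\geq3$. The sample size and the width grow together.

\paragraph{Contributions.}
We obtain three results.
\begin{enumerate}
\item We determine the risk of the tempered variational posterior as a function of $(n,M,T)$, up to constants for leaky ReLU and up to logarithms for ReLU (Theorem~\ref{thm:main}). The bounds hold for all temperatures simultaneously. The lower bound holds for each admissible regression function, including zero.
\item For both activations, we find the exact window of consistent temperatures and show that it closes at $M\asymp n^{1+3/d}$ (Corollary~\ref{cor:window}). Its endpoints have the two scalings found by \citet{Zhang2026}, and the optimal exponent $(d+3)/(2d+3)$ lies strictly between them.
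\item When the model is correctly specified, we show that the best tempered approximation is polynomially worse than the exact posterior at every width that we consider (Corollary~\ref{cor:gap}).
\end{enumerate}

\section{Setting}\label{sec:setting}

We first describe the model and the variational problem. We then reduce the latter to a penalized regression for the predictive mean, and we bound the risk of the exact posterior for later comparison. Proofs are in Appendix~\ref{app:setting}.

\subsection{Model and Risk}

Fix $d\geq3$ and $\beta\in[0,1)$, and let $\varphi(t)=\max(t,\beta t)$. This is the ReLU if $\beta=0$ and a leaky ReLU otherwise. For $x\in\Omega=[0,1]^d$ and $a\in\R^{d+1}$, write $\tilde x=(x,1)$ and $\varphi_a(x)=\varphi(a^\top\tilde x)$. The network is
\begin{equation*}
f_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^Mb_m\varphi_{a_m}(x),\qquad\theta=(\vartheta_1,\dots,\vartheta_M),\quad\vartheta_m=(a_m,b_m)\in\R^{d+2},
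\end{equation*}
and its prior is $p=p_1^{\otimes M}$, where $p_1=\mathcal N(0,I_{d+2})$. We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$, with independent $x_i\sim P$ and $\xi_i\sim\mathcal N(0,\sigma^2)$. The likelihood is Gaussian with known variance $\sigma^2>0$.

We write $Pg=\int g\,dP$, $P_n$ for the empirical law of the inputs, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(P_n)$. The vectors $y$ and $\xi$ are viewed as elements of this space. The Euclidean norm is $|\cdot|$. With $\Phi(t)=\min(1,|t|)$, the \emph{risk} of a distribution $q$ of the weights is
\begin{equation*}
\Risk(q)=\E_{\theta\sim q}\,P\bigl[\Phi(f_\theta-f_0)^2\bigr].
\end{equation*}
Up to constants depending on $\sigma$, this is the average under $q$ of the squared Hellinger distance between the laws of an observation under $f_\theta$ and $f_0$. A data-dependent $q$ is \emph{consistent} if $\Risk(q)\to0$ in probability, which is the usual notion of Hellinger posterior consistency.

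Let $\A=\{z\in\R^{d+1}:\|z\|_\infty=1\}$. The \emph{variation norm} $\|g\|_\V$ is the infimum of the total masses $|\nu|(\A)$ of the signed measures with $g=\int_\A\varphi_z\,d\nu(z)$ on $\Omega$ \citep{Bach2017}. Homogeneity and the AM-GM inequality give the familiar link with weight decay \citep{Neyshabur2015}: for every law $r$ of $\vartheta=(a,b)$,
\begin{equation}\label{eq:amgm}
\|b\varphi_a\|_\V\leq|\vartheta|^2/2,\qquad\|\E_r[b\varphi_a]\|_\V\leq\E_r|\vartheta|^2/2.
\end{equation}

We fix arbitrary constants $A,B\geq2$ and assume throughout that $P$ has a density on $\Omega$ with values in $[1/B,B]$, and that
\begin{equation}\label{eq:assume}
\|f_0\|_\infty\leq B,\qquad\|f_0\|_\V\leq B\sqrt M,\qquad n\log n\leq M\leq n^A,\qquad T\geq n^{-A}.
\end{equation}
Any fixed function of finite variation norm is admissible for large $B$, and so are typical draws from the prior (Proposition~\ref{prop:exact}). The positive constants $c,C$ may change from line to line. They depend only on $d,\beta,\sigma,A,B$, on a confidence level $\gamma\in(0,1)$, and on any parameter shown as a subscript. All statements are for $n$ larger than such a constant.

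We call the sample \emph{regular} if $\|\xi\|_n\leq2\sigma$ and $|P_n(H)-P(H)|\leq n^{-2/5}$ for every intersection $H$ of at most three open or closed half-spaces. The probability of this event tends to one, by the law of large numbers and the inequality of \citet{Vapnik1971}. For a regular sample,
\begin{equation}\label{eq:slab}
(P+P_n)\{x:|z^\top\tilde x|\leq t\}\leq Ct\qquad\text{for all }z\in\A,\ t\geq n^{-2/5}.
\end{equation}
Indeed, the bound for $P$ holds for all $t>0$. It follows from Fubini's theorem if $|z_j|\geq1/(2d)$ for some $j\leq d$, and otherwise $|z^\top\tilde x|\geq1/2$ on $\Omega$.

\subsection{Mean-Field Variational Inference}

Let $\mathcal Q_1$ be any one of three families of nondegenerate Gaussian laws of $(a,b)$: those with diagonal covariance, those under which $a$ and $b$ are independent, or all of them. The family $\mathcal Q_{\text{MF}}$ consists of the products $q=q_1\otimes\dots\otimes q_M$ with $q_m\in\mathcal Q_1$. The first choice is fully factorized inference, the second is the family of \citet{Zhang2026}, and the third allows dependence within each neuron, as they suggest in their discussion. We denote by $q_T^*$ any global minimizer over $\mathcal Q_{\text{MF}}$ of
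\begin{equation}\label{eq:objective}
T\,\KL(q\,\|\,p)+\frac n{2\sigma^2}\E_q\|y-f_\theta\|_n^2.
\end{equation}
Minimizers exist, since the objective is continuous in the means and covariances and the KL term has compact sublevel sets.

The temperature acts through two numbers,
\begin{equation*}
v=\frac{\sigma^2TM}n,\qquad\lambda=\frac v{\sqrt M}=\frac{\sigma^2T\sqrt M}n,
\end{equation*}
and we set $\bar v=\min(v,1)$. For $r\in\mathcal Q_1$, define
\begin{equation*}
W(r)=P_n\Var_r(b\varphi_a),\qquad\Gamma(r)=W(r)+2v\,\KL(r\,\|\,p_1).
\end{equation*}
Let $\bar f=\E_qf_\theta$. Since the neurons are independent, \eqref{eq:objective} multiplied by $2\sigma^2/n$ equals
\begin{equation}\label{eq:J}
\|y-\bar f\|_n^2+\frac1M\sum_{m=1}^M\Gamma(q_m).
\end{equation}

\subsection{Structure of the Global Minimizers}

Each neuron costs at least $\Gamma_*=\inf_{\mathcal Q_1}\Gamma\geq0$, whether or not it helps to fit the data. We subtract this cost and write
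\begin{equation*}
\Delta(r)=\Gamma(r)-\Gamma_*,\qquad\bar\Delta=\frac1M\sum_{m=1}^M\Delta(q_m).
\end{equation*}
The three lemmas of this subsection assume a regular sample.

\begin{lemma}\label{lem:one}
Let $r\in\mathcal Q_1$, let $r_a$ be the law of $a$ under $r$, and let $K\geq1$.
\begin{enumerate}
\item $W(r)+v\,\E_r|\vartheta|^2\leq2\Delta(r)+Cv$.
\item If $\beta>0$ and $\Delta(r)\leq Kv$, then $\KL(r_a\,\|\,\mathcal N(0,I_{d+1}))\leq C_K$ and $\Var_r(b\mid a)\geq c_K\bar v$.
\item If $\beta=0$ and $\Delta(r)\leq Kv$, then $\KL(r\,\|\,p_1)\leq C_K+C\log\log(e/\bar v)$.
\end{enumerate}
\end{lemma}

Item 2 is the source of a predictive variance of order $\bar v$. The predictive mean behaves like a least-squares estimator with penalty $\lambda\|\cdot\|_\V$: it satisfies a basic inequality and an approximate first-order condition.

\begin{lemma}\label{lem:compare}
Let $q=q_T^*$ and $\kappa=\sqrt{n\log n}$. For every $g$ with $\|y-g\|_n\leq2\sigma$,
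\begin{equation}\label{eq:basic}
\|y-\bar f\|_n^2+\bar\Delta\leq\|y-g\|_n^2+C\lambda(\|g\|_\V+\kappa).
\end{equation}
If $v\leq1$, then for every $g$ with $\|g\|_n\leq1$,
\begin{equation}\label{eq:kkt}
2\langle y-\bar f,g\rangle_n\leq\|g\|_n^2+C\bigl(\lambda\|g\|_\V+v+\bar\Delta/\log n\bigr).
\end{equation}
\end{lemma}

Item 1 of Lemma~\ref{lem:one} controls $\|\bar f\|_\V$ only up to an additive term of order $\sqrt M$. In a very wide network, this would leave room to fit the noise with narrow, harmless spikes. The next lemma excludes this. Call neuron $m$ \emph{active} if $\Delta(q_m)>v$ and \emph{idle} otherwise, and write
\begin{equation*}
f_\theta=f_\theta^{\text{act}}+f^{\text{idle}}+Z_\theta,
\end{equation*}
where the three terms are the output of the active neurons, the expected output of the idle neurons, and the centred output of the idle neurons. Let $k_0=\lceil4d(A+1)\rceil$, and let $\mathcal S$ be the ball of radius $n^A$ in $C^{k_0}(\Omega)$.

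\begin{lemma}\label{lem:split}
For every $q\in\mathcal Q_{\text{MF}}$,
\begin{equation*}
\lambda\,\E_q\|f_\theta^{\text{act}}\|_\V\leq C\bar\Delta,\qquad f^{\text{idle}}\in\mathcal S,\qquad\E_qPZ_\theta^2\leq C(v+n^{-2/5}).
\end{equation*}
\end{lemma}

\subsection{The Exact Posterior}

The following elementary bound shows that width does not harm exact inference.

\begin{proposition}\label{prop:exact}
Let $f_0=f_{\theta_0}$ with $\theta_0\sim p$. The conditions on $f_0$ in \eqref{eq:assume} hold with probability at least $1-C'/B$, where $C'$ depends only on $d$. At every width, the exact untempered posterior $\pi$ satisfies $\E\,\Risk(\pi)\leq Cn^{-3/(d+3)}$, the expectation being over $\theta_0$ and the data.
\end{proposition}

\section{Likelihood Tempering}\label{sec:tempering}

\subsection{The Cost of Fitting Noise}

For $\eps>0$, define
\begin{equation*}
R(\eps)=\eps^{2+3/d}\,n^{(d+3)/(2d)},\qquad\Lambda(\eps)=\frac{\eps^2}{R(\eps)}=\eps^{-3/d}\,n^{-(d+3)/(2d)}.
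\end{equation*}
Lowering the training error by $\eps^2$ through fitting noise takes a variation norm of order $R(\eps)$, so it is worthwhile when $\lambda\lesssim\Lambda(\eps)$. The precise statement is as follows.

\begin{proposition}\label{prop:noise}
With probability at least $1-\gamma/2$, the sample is regular and the following holds for all $\eps\in[n^{-1/4},1]$ and all $u$ of finite variation norm.
\begin{enumerate}
\item $\langle\xi,u\rangle_n\leq C\bigl(\eps\|u\|_n+\Lambda(\eps)\|u\|_\V\bigr)$.
\item $P[\Phi(u)^2]\leq C\bigl(\|u\|_n^2+\eps^2+\Lambda(\eps)\|u\|_\V\bigr)$.
\item Some $g$ satisfies $\|g\|_\infty\leq\eps$, $\|g\|_\V\leq CR(\eps)$ and $\langle\xi,g\rangle_n\geq c_0\eps^2$, where $c_0\in(0,1]$ is a constant.
\item Some $g$ satisfies $g(x_i)=y_i$ for all $i$ and $\|g\|_\V\leq CR(1)$.
\end{enumerate}
\end{proposition}

Item 1 is a version of the local complexity bound of \citet{YangZhou2024}. Their bound holds for every design but contains a logarithmic factor, which we must avoid to find the exact threshold. The main tool for the lower bound is the next result. It says that at the critical norm, errors made on the training inputs also occur on a fixed fraction of new inputs.

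\begin{proposition}\label{prop:spread}
Fix $K\geq1$. With probability at least $1-\gamma/2$, the following holds for all $\eps\in[n^{-1/4},1]$ and all $w=u+f_1-f_0$ with $\|u\|_\V\leq KR(\eps)$ and $f_1\in\mathcal S$:
\begin{equation*}
P_n\Phi(w/\eps)\geq1/K\quad\Longrightarrow\quad P\Phi(w/\eps)\geq c_K.
\end{equation*}
\end{proposition}

When $\eps$ is of order one, this class of functions can interpolate the sample, so no uniform law of large numbers holds for it. Our proof takes second differences inside small cubes. This removes most of the entropy of the class, and a uniform law holds for what remains. Both propositions are proved in Appendix~\ref{app:tempering}.

\subsection{Phase Transitions}

Let $\delta$ solve $\Lambda(\delta)=\lambda$, that is,
\begin{equation}\label{eq:delta}
\delta^2=\frac1n\Bigl(\frac n{\sigma^4T^2M}\Bigr)^{d/3}.
\end{equation}
Lowering the temperature reduces the variance $v$ and increases the amount $\delta^2$ of noise fitted by the mean. Our main theorem shows that these two effects determine the risk. Set
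\begin{equation*}
\rho_T=\min\Bigl\{1,\ \frac{TM}n+\frac1n\Bigl(\frac n{T^2M}\Bigr)^{d/3}\Bigr\}.
\end{equation*}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and let $\gamma\in(0,1)$. There are constants $c,C,n_0$ and a nondecreasing function $\omega:(0,1]\to(0,1]$, depending only on $(d,\beta,\sigma,A,B,\gamma)$, with the following property. For $n\geq n_0$, with probability at least $1-\gamma$, the bounds below hold for all $T\geq n^{-A}$ and all global minimizers $q_T^*$.
\begin{enumerate}
\item If $\beta\in(0,1)$, then $c\rho_T\leq\Risk(q_T^*)\leq C\rho_T$.
\item If $\beta=0$, then $\max\{\omega(\rho_T),\ \rho_T(\log n)^{-C}\}\leq\Risk(q_T^*)\leq C\rho_T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. To optimize over the temperature, define
\begin{equation*}
T_*=\Bigl(\frac{n^d}{M^{d+3}}\Bigr)^{1/(2d+3)},\qquad\rho_*=\Bigl(\frac{M^d}{n^{d+3}}\Bigr)^{1/(2d+3)}.
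\end{equation*}
Then $T_*\geq1/M\geq n^{-A}$, and direct substitution gives
\begin{equation}\label{eq:profile}
\rho_T=\min\bigl\{1,\ \rho_*\bigl[T/T_*+(T_*/T)^{2d/3}\bigr]\bigr\}.
\end{equation}

\begin{corollary}\label{cor:window}
Let $\beta\in[0,1)$, and let $n\to\infty$ with $M$, $T$ and $f_0$ satisfying \eqref{eq:assume}.
\begin{enumerate}
\item For a deterministic schedule $T$, the approximation $q_T^*$ is consistent if and only if
\begin{equation*}
\frac{n^{(d-3)/(2d)}}{\sqrt M}\ll T\ll\frac nM.
\end{equation*}
\item If $M=o(n^{1+3/d})$, then $q^*_{T_*}$ is consistent and has risk $O_P(\rho_*)$. No temperature improves on this rate if $\beta>0$, or improves on it by more than a polylogarithmic factor if $\beta=0$.
\item If $\liminf M/n^{1+3/d}>0$, then $\inf_{T\geq n^{-A}}\Risk(q_T^*)$ is bounded away from zero in probability. No temperature is consistent, even if it depends on the data and on $f_0$.
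\end{enumerate}
\end{corollary}

Indeed, Theorem~\ref{thm:main} makes consistency equivalent to $\rho_T\to0$, which is item 1. Items 2 and 3 follow from the uniformity in $T$, because \eqref{eq:profile} gives $\rho_{T_*}\leq2\rho_*$ and $\rho_T\geq\min(1,\rho_*)$ for all $T$.

Temperatures of order $n/M$, such as that of \citet{Harvey2026}, lie on the upper edge of the window and are inconsistent in this model. Even the best temperature does not match exact inference. Since $\rho_*\geq n^{-3/(2d+3)}$ for $M\geq n$, we can apply Theorem~\ref{thm:main} conditionally on $\theta_0$, with $B$ large, and combine it with Proposition~\ref{prop:exact} and Markov's inequality. This gives the following.

\begin{corollary}\label{cor:gap}
Let $f_0$ be drawn from the prior and let $n\log n\leq M\leq n^A$. With probability at least $1-\gamma$,
\begin{equation*}
\Risk(\pi)\leq Cn^{-3/(d+3)},\qquad\inf_{T\geq n^{-A}}\Risk(q_T^*)\geq cn^{-3/(2d+3)}(\log n)^{-C}.
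\end{equation*}
The logarithmic factor can be omitted if $\beta>0$.
\end{corollary}

The regimes are collected in Table~\ref{tab:regimes}.

\begin{table}[ht]
\centering
\caption{Order of the risk for $n\log n\leq M\ll n^{1+3/d}$, up to logarithms in the three middle rows for ReLU. Here $T_-=n^{(d-3)/(2d)}M^{-1/2}$ and $T_+=n/M$. The temperatures $T_-$, $T_*$ and $T_+$ coincide at $M=n^{1+3/d}$.}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.3}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}ccc@{}}
\toprule
\textbf{Condition}&\textbf{Risk}&\textbf{Behaviour}\\
\midrule
$T\gtrsim T_+$&$1$&Variance does not vanish\\
$T_*\ll T\ll T_+$&$TM/n$&Consistent, excess variance\\
$T\asymp T_*$&$(M^d/n^{d+3})^{1/(2d+3)}$&Optimal\\
$T_-\ll T\ll T_*$&$(T_-/T)^{2d/3}$&Consistent, overfitting\\
$T\lesssim T_-$&$1$&Overfitting does not vanish\\
\bottomrule
\end{tabular*}
\end{table}

\section{Discussion}

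Likelihood tempering lets mean-field inference learn the regression function with many more neurons than observations, but only up to width $n^{1+3/d}$. The reason is the relation $v=\lambda\sqrt M$ between the predictive variance and the penalty on the predictive mean, which no temperature can change. The variance vanishes only if $v\to0$, and the mean resists the noise only if $\lambda\gg n^{-(d+3)/(2d)}$. Allowing dependence between the weights of a neuron changes neither condition.

Some cases remain open. We use $d\geq3$ in Lemma~\ref{lem:code} and in the construction of an interpolant, and we do not treat superpolynomial widths or inverse temperatures. Our lower bounds extend at once to the untruncated squared error, but our upper bounds are for the Hellinger risk. For ReLU, a neuron can lower its variance by being switched off with high probability, and we have not determined the exact logarithmic effect of this. Finally, the exponent $3/d$ comes from the kink of the activation, so smoother activations and deeper networks may have different critical widths.

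\appendix

\section{Supplementary Material for Section~\ref{sec:setting}}\label{app:setting}

For a Gaussian law with mean $\mu$ and covariance eigenvalues $\eta_j$, twice the KL divergence to the standard Gaussian is $|\mu|^2+\sum_j(\eta_j-1-\log\eta_j)$. A bound $K$ on this divergence therefore gives $|\mu|^2\leq2K$ and $e^{-1-2K}\leq\eta_j\leq C(1+K)$. We use this repeatedly.

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
For 1., let $r'\in\mathcal Q_1$ be the law of $\vartheta/2$. By homogeneity, $W(r')=W(r)/16$, so
\begin{equation*}
\Delta(r)\geq\Gamma(r)-\Gamma(r')=\tfrac{15}{16}W(r)+\tfrac34v\,\E_r|\vartheta|^2-2v(d+2)\log2.
\end{equation*}

For 2., the factor $\mathcal N(0,I_{d+1})\otimes\mathcal N(0,\bar v)$ shows that $\Gamma_*\leq v(\log(1/\bar v)+C)$. Let $s^2=\Var_r(b\mid a)$, which is a constant, let $H=\E_r\|\varphi_a\|_n^2$, and let $k=\KL(r_a\,\|\,\mathcal N(0,I_{d+1}))$. The law of total variance gives $W(r)\geq s^2H$, and the chain rule gives $2\KL(r\,\|\,p_1)\geq2k-1-\log s^2$. Hence
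\begin{equation*}
s^2H/v-\log s^2+2k\leq\log(1/\bar v)+C_K.
\end{equation*}
This proves $s^2\geq c_K\bar v$, and also $k\leq C_K$ if $v\geq1$. If $v<1$, we use $s^2H/v-\log s^2\geq\log(H/v)$ to obtain $\log H+2k\leq C_K$. Since $|\varphi(t)|\geq\beta|t|$, \eqref{eq:slab} gives $\|\varphi_a\|_n^2\geq c|a|^2$. With $\Sigma_a=\Cov_r(a)$, it follows that
\begin{equation*}
\log H\geq\log\tr(\Sigma_a)-C\geq\frac{\log\det\Sigma_a}{d+1}-C\geq-\frac{2k}{d+1}-C,
\end{equation*}
so $k\leq C_K$ in this case too.

For 3., consider the factor with $b\sim\mathcal N(0,1)$ independent of $a\sim\mathcal N((0,\dots,0,-1),t^2I_{d+1})$, where $t^{-2}=2(d+1)\log(e/\bar v)$. The variable $a^\top\tilde x$ has mean $-1$ and variance at most $(d+1)t^2<1$. Thus $\E\varphi_a(x)^2\leq\exp\{-1/(2(d+1)t^2)\}\leq\bar v$. The KL divergence of this factor is at most $C+C\log\log(e/\bar v)$, so the same bound holds for $\Gamma_*/v$. Finally, $2\KL(r\,\|\,p_1)\leq\Gamma_*/v+K$.
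\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
We first show that, for $k\in\{n+1,n+2\}$ and $\|g\|_\V<\infty$, there are $r_1,\dots,r_k\in\mathcal Q_1$ with
\begin{equation}\label{eq:spare}
\Bigl\|\frac1{\sqrt M}\sum_{j=1}^k\E_{r_j}[b\varphi_a]-g\Bigr\|_n\leq\frac{\bar v}M,\qquad\frac1M\sum_{j=1}^k\Gamma(r_j)\leq C\lambda(\|g\|_\V+\kappa).
\end{equation}
By Carath\'eodory's theorem in $\R^n$, the function $g$ agrees on the sample with some $\sum_{j\leq k}c_j\varphi_{z_j}$, where $z_j\in\A$ and $\sum_j|c_j|\leq2\|g\|_\V$. Put
\begin{equation*}
t_j=(\sqrt M|c_j|)^{1/2},\qquad s_j=\frac{c\bar v}{M^2(1+t_j)},\qquad r_j=\mathcal N\bigl(t_j(z_j,\sign c_j),\ s_j^2I_{d+2}\bigr).
\end{equation*}
For small $c$, we have $\E_{r_j}\|b\varphi_a-\sqrt Mc_j\varphi_{z_j}\|_\infty^2\leq Cs_j^2(1+t_j)^2\leq\bar v^2/M^4$. This gives the first bound in \eqref{eq:spare}, as well as $W(r_j)\leq v$. By \eqref{eq:assume}, $\KL(r_j\,\|\,p_1)\leq C(t_j^2+\log n)$. Summing over $j$ and using $n\log n\leq\kappa\sqrt M$ gives the second bound.

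To prove \eqref{eq:basic}, choose $k$ so that $M-k$ is even. Use the factors of \eqref{eq:spare} for $k$ neurons. Give half of the others a factor $r\in\mathcal Q_1$, and give the other half its image under $b\mapsto-b$. The two halves have the same cost and opposite mean outputs. Compare the value of \eqref{eq:J} at this competitor with its minimum, let $\Gamma(r)\downarrow\Gamma_*$, and use $\Gamma_*\geq0$ and $\bar v/M\leq\lambda$.

To prove \eqref{eq:kkt}, note that $\lambda\kappa\leq v\leq1$, so \eqref{eq:basic} with $g=f_0$ gives $\|y-\bar f\|_n\leq C$. Let $g_0$ be the total mean output of the $n+1$ neurons with the smallest values of $\E_q|\vartheta_m|^2$. By \eqref{eq:amgm} and Lemma~\ref{lem:one},
\begin{equation*}
\lambda\|g_0\|_\V\leq\frac{n+1}M\cdot\frac v{2M}\sum_{m=1}^M\E_q|\vartheta_m|^2\leq\frac{C(\bar\Delta+v)}{\log n}.
\end{equation*}
Replace these neurons, whose costs are nonnegative, by the factors of \eqref{eq:spare} for $g_0+g$. By optimality,
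\begin{equation*}
\|y-\bar f\|_n^2\leq\|y-\bar f-g\|_n^2+C\lambda(\|g_0\|_\V+\|g\|_\V+\kappa).
\end{equation*}
Expanding the square gives \eqref{eq:kkt}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
An active neuron satisfies $v\,\E_q|\vartheta_m|^2\leq C\Delta(q_m)$ by Lemma~\ref{lem:one}. The first claim follows from \eqref{eq:amgm}.

Let $r$ be the factor of an idle neuron. By Lemma~\ref{lem:one} and \eqref{eq:assume}, we have $\E_r|\vartheta|^2\leq C$, $W(r)\leq Cv$ and $\Cov_r(a)\succeq(\log n)^{-C}I_{d+1}$. Let $\mu(x)$ and $\tau(x)^2$ be the mean and variance of $a^\top\tilde x$. Let $\Psi(t)=\E\varphi(t+G)$ with $G\sim\mathcal N(0,1)$. Gaussian integration by parts gives
\begin{equation*}
\E_r[b\varphi_a(x)]=\E_r[b]\,\tau(x)\Psi\Bigl(\frac{\mu(x)}{\tau(x)}\Bigr)+\Cov_r(b,a^\top\tilde x)\,\Psi'\Bigl(\frac{\mu(x)}{\tau(x)}\Bigr).
\end{equation*}
Each derivative of $\Psi$ of positive order is bounded. The functions $\mu$, $\tau^2$ and $\Cov_r(b,a^\top\tilde x)$ are polynomials of degree at most two with bounded coefficients, and $\tau^2\geq(\log n)^{-C}$. The right side therefore has $C^{k_0}(\Omega)$ norm at most $(\log n)^C$. Hence $f^{\text{idle}}$ has norm at most $\sqrt M(\log n)^C\leq n^A$.

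Finally, let $F=(b\varphi_a-b'\varphi_{a'})^2$ for two independent draws from $r$. For $t>0$, the set $\{F>t\}$ is a disjoint union of at most eight intersections of three half-spaces. Regularity gives $PF\leq P_nF+8n^{-2/5}\|F\|_\infty$. Since $r$ is Gaussian with bounded second moments, $\E\|F\|_\infty\leq C$. Thus $P\Var_r(b\varphi_a)\leq W(r)+Cn^{-2/5}$, and summing over the idle neurons proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
By \eqref{eq:amgm}, $\E\|f_0\|_\V\leq(d+2)\sqrt M/2$. Given the $a_m$, the function $f_0$ is a centred Gaussian process. With $S^2=M^{-1}\sum_m|a_m|^2$, its variance at $0$ is at most $S^2$ and its increments have variance at most $S^2|x-x'|^2$. Dudley's inequality bounds $\E\|f_0\|_\infty$ by a constant depending only on $d$. Markov's inequality gives the first claim.

Given the data, $\theta_0$ and a posterior draw are independent and identically distributed. Since the posterior mean minimizes the expected squared error, $\E\,\Risk(\pi)\leq2\E P(\hat f-f_0)^2$ for every estimator $\hat f$. Partition $\Omega$ into cubes of side $h$, and let $(e_k)$ be an $L^2(P)$-orthonormal basis of the piecewise affine functions. Take $\hat f=\sum_k\langle y,e_k\rangle_ne_k$. As $\E[y_i^2\mid x_i]\leq C$, its variance term is at most $Ch^{-d}/n$. Each $\varphi_a$ differs from a piecewise affine function only on the cubes where $a^\top\tilde x$ changes sign. These have total probability at most $Ch$, and $|\varphi_a|\leq C|a|h$ on them. The $b_m$ are independent and centred, so the expected squared bias is at most $Ch^3$. Choose $h\asymp n^{-1/(d+3)}$.
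\end{proof}

\section{Supplementary Material for Section~\ref{sec:tempering}}\label{app:tempering}

The \emph{cubes of level $j$} are the $2^{jd}$ dyadic cubes of side $2^{-j}$, with their faces assigned so that they are convex and partition $\Omega$. When the level is clear, $Q(x)$ is the cube containing $x$ and $|Q|$ is its volume.

\subsection{Random Codes}

A \emph{code} is a countable indexed family of functions $g$, with lengths $\len(g)\geq0$ such that $\sum_ge^{-\len(g)}\leq1$. Codes do not depend on the data. The next lemma is a multiscale form of Maurey's empirical method \citep{Pisier1981}, following the entropy bounds of \citet{Ball1990} and \citet{Siegel2024}. Passing from a countable code to a continuum through random representatives is also used by \citet{Klusowski2016}. We write $\E_g$ and $\Var_g$ for moments over this auxiliary randomness.

\begin{lemma}\label{lem:code}
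Let $h=2^{-J}\geq n^{-2/5}$, $1\leq s\leq h^{-d}$ and $R>0$. There are two codes such that, for every regular sample and every $u$ with $\|u\|_\V\leq R$, the following holds.
\begin{enumerate}
\item There is a random element $g$ of the first code with $u=\E_gg$ and
\begin{equation*}
\E_g\len(g)\leq Ch^{-d},\qquad(P+P_n)\Var_g(g)\leq CR^2h^{d+3}.
\end{equation*}
\item There is a random element $g$ of the second code such that $u-\E_gg$ is affine on each cube of level $J$ and, with $V(x)=\sup_{x'\in Q(x)}\Var_g(g(x'))$,
\begin{equation*}
\E_g\len(g)\leq Cs\log(2h^{-d}/s),\qquad(P+P_n)V\leq CR^2h^3/s.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $R=1$, and write $u=\int\varphi_a\,d\nu(a)$ with $|\nu|(\A)\leq2$. The grid $\A_j=\A\cap2^{-j}\mathbb Z^{d+1}$ has $N_j\asymp2^{jd}$ points. Let $I_jF(a)=\sum_{z\in\A_j}w_{j,z}(a)F(z)$ be multilinear interpolation on the faces of $\A$. Its weights are nonnegative, sum to one, reproduce affine functions, and vanish unless $\|z-a\|_\infty<2^{-j}$. Also, $I_jI_{j-1}=I_{j-1}$. Define
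\begin{equation*}
c_{j,z}=\int w_{j,z}\,d\nu,\qquad\psi_{j,z}=\varphi_z-\sum_{z'\in\A_{j-1}}w_{j-1,z'}(z)\varphi_{z'}\quad(j\geq1),
\end{equation*}
so that $\sum_z|c_{j,z}|\leq2$. Telescoping the interpolants of $a\mapsto\varphi_a(x)$ gives, for each $i\geq0$, the uniformly convergent expansion
\begin{equation*}
u=\sum_{z\in\A_i}c_{i,z}\varphi_z+\sum_{j>i}\sum_{z\in\A_j}c_{j,z}\psi_{j,z}.
\end{equation*}
For the first code, take $i=0$, $\psi_{0,z}=\varphi_z$ and $s=h^{-d}$. For the second, take $i=J$, and redefine $\psi_{J,z}$ to equal $\varphi_z$ on the cubes of level $J$ where $z^\top\tilde x$ changes sign and zero elsewhere. In both cases $u=\ell+\sum_{j\geq i}\sum_zc_{j,z}\psi_{j,z}$, where $\ell$ is zero in the first case and piecewise affine in the second. Since $\varphi$ is Lipschitz and linear on each half-line,
\begin{equation}\label{eq:atom}
|\psi_{j,z}(x)|\leq C2^{-j}\,\mathbf 1\{|z^\top\tilde x|\leq C2^{-j}\}.
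\end{equation}

Let $s_j=s2^{J-j}$. Round each $s_jc_{j,z}$, independently and without bias, to one of its two neighbouring integers $K_{j,z}$. Then $\E_g|K_{j,z}|=s_j|c_{j,z}|$ and $\Var_g(K_{j,z})\leq\min(1,s_j|c_{j,z}|)$. As $\sum_js_j<\infty$, almost surely only finitely many $K_{j,z}$ are nonzero. The function $g=\sum_{j\geq i}\sum_zK_{j,z}\psi_{j,z}/s_j$ has mean $u-\ell$. We index the code by the finitely supported integer arrays $(K_{j,z})$ and set
\begin{equation*}
e^{-\len(g)}=\prod_{j\geq i}\prod_{z\in\A_j}\frac{1-\eta_j}{1+\eta_j}\,\eta_j^{|K_{j,z}|},\qquad\eta_j=\frac{s_j}{s_j+N_j}.
\end{equation*}
Each factor is a probability mass function on $\mathbb Z$, so this defines a code, and
\begin{equation*}
\E_g\len(g)\leq\sum_{j\geq i}\bigl[N_j\log(1+2s_j/N_j)+2s_j\log(1+N_j/s_j)\bigr].
\end{equation*}
A term with $j\geq J$ is at most $Cs2^{J-j}(\log(2h^{-d}/s)+j-J)$. A term with $j<J$ is at most $C2^{jd}(1+J-j)$. Summing gives both length bounds.

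By \eqref{eq:atom}, the levels $j\geq J$ contribute to $\Var_g(g(x'))$, uniformly over $x'\in Q(x)$, at most
\begin{equation*}
C\sum_{j\geq J}\frac{4^{-j}}{s_j}\sum_z|c_{j,z}|\,\mathbf 1\{|z^\top\tilde x|\leq Ch\}.
\end{equation*}
By \eqref{eq:slab}, the integral of this against $P+P_n$ is at most $Ch^3/s$, which equals $Ch^{d+3}$ for the first code. The levels $j<J$ occur only in the first code. By \eqref{eq:slab}, \eqref{eq:atom} and $\Var_g(K_{j,z})\leq1$, their integrated contribution is at most
\begin{equation*}
C\sum_{j<J}N_j8^{-j}s_j^{-2}\leq Ch^{2d+2}\sum_{j<J}2^{j(d-1)}\leq Ch^{d+3}.\qedhere
\end{equation*}
\end{proof}

\subsection{Sums of Bumps}

The first step below is the Sobolev embedding of \citet{Mao2024}, whose short proof we recall.

\begin{lemma}\label{lem:bumps}
Let $g=\sum_ig_i$ be a finite sum of smooth functions on $\R^d$. Suppose that $g_i$ is supported in a ball of radius $Ct_i$, where $t_i\leq C$, and that its derivatives of each order $k\leq d+3$ are bounded by $CH_it_i^{-k}$. If each point lies in at most two supports, then $\|g\|_\V^2\leq C\sum_iH_i^2t_i^{-3}$.
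\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $g(x)=c\int_{|e|=1}G_e(e^\top x)\,de$, where $G_e(t)=\int_\R\hat g(\eta e)|\eta|^{d-1}\exp(\mathrm i\eta t)\,d\eta$ is real. On $[-\sqrt d,\sqrt d]$, Taylor's formula writes $G_e(t)$ as an affine function plus $\int_{-\sqrt d}^{\sqrt d}G_e''(t')(t-t')_+\,dt'$. Since $t_+=(\varphi(t)+\beta\varphi(-t))/(1-\beta^2)$ and $\|1\|_\V\leq1$, the variation norm of $x\mapsto G_e(e^\top x)$ is at most $C\|G_e\|_{H^2(\R)}$. The Cauchy-Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:sobolev}
\|g\|_\V^2\leq C\int_{\R^d}(1+|\zeta|)^{d+3}|\hat g(\zeta)|^2\,d\zeta.
\end{equation}
Fix $j\geq0$. Bound the sum of the bumps with $t_i\leq2^{-j}$ in $L^2$, and the sum of the others in $H^{d+3}$. Because the overlap is at most two,
\begin{equation*}
\int_{2^j\leq1+|\zeta|<2^{j+1}}|\hat g(\zeta)|^2\,d\zeta\leq C\sum_iH_i^2t_i^d\min\{1,(2^jt_i)^{-2(d+3)}\}.
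\end{equation*}
Multiply by $2^{j(d+3)}$, sum over $j$, and apply \eqref{eq:sobolev}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

\begin{proof}
After adjusting constants, it suffices to treat the \emph{dyadic} values of $\eps$, for which $N=n\eps^2=2^{Jd}$ with $J$ an integer and $2^{-d}\sqrt n\leq N\leq n$. Let $h=2^{-J}\geq n^{-1/3}$, so that $R(\eps)=\eps h^{-(d+3)/2}$ and $\Lambda(\eps)=\eps h^{(d+3)/2}$. Apart from regularity, each of items 1 to 3 uses an event that fails with probability at most $C/N$. The sum of these probabilities over $J$ tends to zero.

For 1., we may assume $\|u\|_\V=1$. Take the first code of Lemma~\ref{lem:code} with $R=1$. By the Gaussian tail bound and a union bound, with probability at least $1-e^{-N}$ all its elements satisfy
\begin{equation*}
\langle\xi,g\rangle_n\leq\sigma\|g\|_n\sqrt{2(\len(g)+N)/n}.
\end{equation*}
Apply $\E_g$ and the Cauchy-Schwarz inequality. This gives $\langle\xi,u\rangle_n\leq C\eps(\|u\|_n^2+h^{d+3})^{1/2}$.

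For 2., take the first code with $R=R(\eps)$. A function $F$ with values in $[0,1]$ satisfies $Pe^{-F}\leq\exp(-PF/2)$, so $PF>2P_nF+2t/n$ has probability at most $e^{-t}$. With probability at least $1-e^{-N}$, all elements of the code therefore satisfy $P[\Phi(g)^2]\leq2\|g\|_n^2+2(\len(g)+N)/n$. For $\|u\|_\V\leq R(\eps)$, averaging gives
\begin{equation*}
P[\Phi(u)^2]\leq2\E_gP[\Phi(g)^2]+2P\Var_g(g)\leq4\|u\|_n^2+C\eps^2.
\end{equation*}
If $\|u\|_\V>R(\eps)$, apply this bound at the smallest dyadic $\eps'$ with $R(\eps')\geq\|u\|_\V$, and note that $\eps'^2=\Lambda(\eps')R(\eps')\leq C\Lambda(\eps)\|u\|_\V$. If there is no such $\eps'\leq1$, then $\Lambda(\eps)\|u\|_\V\geq c$ and the claim is trivial.

For 3., fix a smooth nonzero function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\chi_Q$ be its copy rescaled to the cube $Q$ of level $J$. Define
\begin{equation*}
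Y_Q=\sum_{i=1}^n\xi_i\chi_Q(x_i),\qquad g=\eps\sum_Q\sign(Y_Q)\chi_Q.
\end{equation*}
Then $\|g\|_\infty\leq\eps$, and Lemma~\ref{lem:bumps} gives $\|g\|_\V^2\leq C\eps^2Nh^{-3}=CR(\eps)^2$. Since $N\leq n$, we have $\E Y_Q^2\geq cn/N$ and $\E Y_Q^4\leq C(n/N)^2$. H\"older's inequality gives $\E|Y_Q|\geq c\sqrt{n/N}$. Resampling observation $i$ changes $S=\sum_Q|Y_Q|$ by at most $|\xi_i|+|\xi_i'|$, so $\Var(S)\leq Cn$ by the Efron-Stein inequality. With probability at least $1-C/N$, we thus have $S\geq c\sqrt{nN}$ and $\langle\xi,g\rangle_n=\eps S/n\geq c\eps^2$.

For 4., we use bumps at the scale of nearest neighbours, as \citet{Rakhlin2019} do, and add an affine factor. Let $x_{i'}$ be the nearest neighbour of $x_i$, at distance $t_i'$, and let $t_i$ be the distance to the second nearest. Take a smooth $\chi$ with $\chi(0)=1$ and compact support in the open ball of radius $1/2$. Set
\begin{equation*}
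g_i(x)=y_i\,\chi\Bigl(\frac{x-x_i}{t_i}\Bigr)\frac{(x-x_{i'})^\top(x_i-x_{i'})}{t_i'^2}.
\end{equation*}
Then $g=\sum_ig_i$ interpolates the data. No point $x$ lies in three supports. Otherwise, if $x_i$ is the farthest of the three centres from $x$, the other two would be within $2|x-x_i|<t_i$ of $x_i$. Lemma~\ref{lem:bumps} with $H_i=|y_i|t_i/t_i'$ gives $\|g\|_\V^2\leq C\sum_iy_i^2t_i'^{-2}t_i^{-1}$.

The density bound gives $\Pr(n^{1/d}t_i'\leq t)\leq Ct^d$ and $\Pr(n^{1/d}t_i\leq t)\leq Ct^{2d}$. As $d\geq3$, H\"older's inequality yields
\begin{equation*}
\E[t_i'^{-2}t_i^{-1}]\leq\bigl(\E t_i'^{-5/2}\bigr)^{4/5}\bigl(\E t_i^{-5}\bigr)^{1/5}\leq Cn^{3/d}.
\end{equation*}
Given the inputs, $y_i^2$ has mean at most $B^2+\sigma^2$. Markov's inequality now gives $\|g\|_\V^2\leq Cn^{1+3/d}=CR(1)^2$ with probability at least $1-\gamma/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spread}}

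\begin{proof}
After enlarging $K$ by a constant factor, it again suffices to treat dyadic $\eps$, with $N=n\eps^2=2^{Jd}$. We work with a regular sample and with the cubes of level $J+k$, where the integer $k\geq1$ will depend only on $K$ and the fixed constants. Define
\begin{align*}
\mathsf Aw(x)&=\frac1{|Q(x)|}\int_{Q(x)}\Phi\bigl(w(x')/\eps\bigr)\,dx',\\
\mathsf Dw(x)&=\frac1{|Q(x)|}\int_{Q(x)}\Phi\Bigl(\frac{w(x)-2w((x+x')/2)+w(x')}\eps\Bigr)\,dx'.
\end{align*}
Adding a piecewise affine function to $w$ does not change $\mathsf Dw$. For $x'$ uniform on $Q(x)$, the midpoint $(x+x')/2$ lies in $Q(x)$ and has density at most $2^d/|Q(x)|$. Since $\Phi$ is even and subadditive,
\begin{equation}\label{eq:second}
\bigl|\mathsf Dw(x)-\Phi(w(x)/\eps)\bigr|\leq(2^{d+1}+1)\,\mathsf Aw(x).
\end{equation}

\emph{A uniform law for $\mathsf Dw$.} Take the second code of Lemma~\ref{lem:code} at level $J+k$, with $s=2^{-k}N$ and $R=KR(\eps)$. Its conditions hold for large $n$. The random element $g$ associated with $u$ satisfies
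\begin{equation*}
\E_g\len(g)\leq Ck2^{-k}n,\qquad(P+P_n)V\leq CK^24^{-k}\eps^2,
\end{equation*}
where $C$ does not depend on $k$ or $K$. The unit ball of $C^{k_0}(\Omega)$ has a uniform $\eta$-net of log-cardinality at most $C\eta^{-d/k_0}$ \citep{Kolmogorov1959}. Hence $\mathcal S$ has a uniform $(1/n)$-net $\mathcal S'$ of log-cardinality at most $Cn^{1/4}$. By Hoeffding's inequality, outside an event of probability at most $\exp(Cn^{1/4}-2\sqrt n)$,
\begin{equation}\label{eq:hoeffding}
(P_n-P)\,\mathsf D(g+f_1'-f_0)\leq\sqrt{(\len(g)+\sqrt n)/n}
\end{equation}
for all $g$ in the code and all $f_1'\in\mathcal S'$. The sum of these probabilities over $J$ tends to zero.

Given $w=u+f_1-f_0$, choose $f_1'\in\mathcal S'$ within $1/n$ of $f_1$. Since $u-\E_gg$ is piecewise affine and $\Phi$ is $1$-Lipschitz,
\begin{equation*}
\E_g\bigl|\mathsf Dw(x)-\mathsf D(g+f_1'-f_0)(x)\bigr|\leq\frac4\eps\Bigl(\sqrt{V(x)}+\frac1n\Bigr).
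\end{equation*}
Applying $\E_g$ to \eqref{eq:hoeffding} therefore gives
\begin{equation}\label{eq:uniformD}
P_n\mathsf Dw-P\mathsf Dw\leq C\bigl(K2^{-k}+\sqrt{k2^{-k}}+n^{-1/4}\bigr)\leq\frac1{2K},
\end{equation}
once $k$ is fixed large enough and $n$ is large.

\emph{The local averages.} Let $X_j=\sum_QP_n(Q)^2/|Q|$, the sum being over the cubes of level $j$. Splitting each cube into its $2^d$ children shows that $X_j\leq X_{j+1}\leq2^dX_j$. For the largest $j_*$ with $2^{j_*d}\leq n$,
\begin{equation*}
\E X_{j_*}\leq\sum_Q\frac{P(Q)^2+P(Q)/n}{|Q|}\leq B+1.
\end{equation*}
With probability at least $1-\gamma/4$, we thus have $X_{J+k}\leq C2^{kd}$ for all $J\leq j_*$. The function $\mathsf Aw$ is constant on cubes and lies in $[0,1]$. By the Cauchy-Schwarz inequality and the density bounds,
\begin{equation*}
P_n\mathsf Aw\leq\Bigl(X_{J+k}\int_\Omega\mathsf Aw\,dx\Bigr)^{1/2}\leq C_K\sqrt{P\Phi(w/\eps)},\qquad P\mathsf Aw\leq B^2P\Phi(w/\eps).
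\end{equation*}
Now apply \eqref{eq:second} under $P_n$, then \eqref{eq:uniformD}, and then \eqref{eq:second} under $P$. We obtain
\begin{equation*}
P_n\Phi(w/\eps)\leq\frac1{2K}+C_K\sqrt{P\Phi(w/\eps)},
\end{equation*}
which proves the proposition.
\end{proof}

\subsection{ReLU Neurons Cannot Be Switched Off Too Often}

\begin{lemma}\label{lem:relu}
Let $\beta=0$, let the sample be regular, and suppose that $n^{-1/2}\leq v\leq1$. If a factor $r$ of $q_T^*$ satisfies $\Delta(r)\leq Kv$, then, with $s^2=\Var_r(b\mid a)$,
\begin{equation*}
\E_rP[\Phi(s\varphi_a)^2]\geq v(\log n)^{-C_K}.
\end{equation*}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. Write $r=\mathcal N(\mu,\Sigma)$. By Lemma~\ref{lem:one}, $\mu$ and $\Sigma$ are bounded and $\Sigma\succeq(\log n)^{-C}I_{d+2}$. Let $r^z$ be the translate of $r$ by $z\in\R^{d+2}$. Under $r^z$, the logarithm of $dr^z/dr$ has law $\mathcal N(\eta^2/2,\eta^2)$, where $\eta=|\Sigma^{-1/2}z|$. Choose $\tau=(\log n)^{-C}$ so small that $|z|\leq\tau$ implies $\eta\leq1/\log n$. Then, for every Borel set $S$,
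\begin{equation}\label{eq:shift}
r^z(S)\leq2r(S)+1/n\qquad\text{whenever }|z|\leq\tau.
\end{equation}

Let $O=\{\vartheta:\max_{x\in\Omega}a^\top\tilde x>0\}$ and $\alpha=r(O)$. We claim that $\alpha\geq v(\log n)^{-C}$. Let $Y$ be $\sqrt M$ times the residual left by the mean output of the other neurons. By \eqref{eq:basic} with $g=f_0$, we have $\|Y\|_n\leq C\sqrt M$. By \eqref{eq:J}, the factor $r$ minimizes over $\mathcal Q_1$ the function
\begin{equation*}
F(r')=\E_{r'}U+2v\,\KL(r'\,\|\,p_1),\qquad U(\vartheta)=\|b\varphi_a\|_n^2-2\langle Y,b\varphi_a\rangle_n.
\end{equation*}
Let $D=\max_{a\in\A}|\langle Y,\varphi_a\rangle_n|$, attained at $a_*$. Then $|U|\leq C(1+D)(1+|\vartheta|^4)\mathbf 1_O$. Truncating at $|\vartheta|=\log n$ and using \eqref{eq:shift}, we obtain
\begin{equation}\label{eq:Ubound}
|\E_{r^z}U|\leq(1+D)\alpha'\quad\text{for }|z|\leq\tau,\qquad\text{where }\alpha'=C(\alpha+1/n)\log^4n.
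\end{equation}
We may assume $\alpha'\leq1$ and $\alpha\leq1/10$, since otherwise the claim holds. For a suitable sign and a large constant $C$, the factor $\mathcal N((a_*,\pm1),n^{-C}I_{d+2})$ has $F\leq-2D+O(\log n)$. As $F(r)\geq-(1+D)$ by \eqref{eq:Ubound}, optimality gives $D\leq C\log n$.

The bias $a_{d+1}$ is the preactivation at $x=0$, so it is positive with probability at most $1/10$. Its variance is at least $(\log n)^{-C}$, whence $|\mu|^2\geq(\log n)^{-C}$. Translating $r$ by $z=-c\tau\mu$, with $c$ small, lowers the KL divergence by at least $(\log n)^{-C}$. Since $F(r)\leq F(r^z)$, \eqref{eq:Ubound} gives $v(\log n)^{-C}\leq(1+D)\alpha'$. This proves the claim, because $v\geq n^{-1/2}$.

An affine function attains its maximum over $\Omega$ at a vertex, so some vertex $x_*$ satisfies $r(a^\top\tilde x_*>0)\geq2^{-d}\alpha$. Apply \eqref{eq:shift} with $z$ equal to $\tau$ in the bias coordinate and zero elsewhere. Together with the Gaussian tail bound, this gives $r(a^\top\tilde x_*>\tau,\ |a|\leq\log n)\geq c\alpha$. On this event, $\varphi_a(x)\geq\tau/2$ whenever $|x-x_*|\leq\tau/(2\log n)$. These inputs have probability at least $(\log n)^{-C}$, and $s^2\geq(\log n)^{-C}$. The lemma follows.
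\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We work on the intersection of the event of Proposition~\ref{prop:noise} with that of Proposition~\ref{prop:spread}, for one constant $K$ fixed below. Neither event depends on $T$. Let $q=q_T^*$ and $u=\bar f-f_0$. With $\delta$ as in \eqref{eq:delta}, set $\bar\delta=\min(1,\delta)$ and $\rho=\min(1,v+\delta^2)$. Then $\rho\asymp\rho_T$, so it suffices to prove the theorem with $\rho$ in place of $\rho_T$. We shall use
\begin{equation}\label{eq:scales}
\Lambda(\eps)=\lambda(\delta/\eps)^{3/d},\qquad\max(v,\delta^2)\geq\rho_*\geq n^{-1/3},
\end{equation}
where the second relation follows from $v^{2d/3}\delta^2=\rho_*^{(2d+3)/3}$, $M\geq n$ and $d\geq3$. By Lemma~\ref{lem:one}, \eqref{eq:amgm} and $\lambda\|f_0\|_\V\leq Bv$,
\begin{equation}\label{eq:size}
\E_q\|f_\theta-\bar f\|_n^2+\lambda\|u\|_\V+\lambda\,\E_q\|f_\theta-f_0\|_\V\leq C(\bar\Delta+v).
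\end{equation}

\emph{An a priori bound.} We first show that
\begin{equation}\label{eq:apriori}
\|u\|_n^2+\bar\Delta\leq C(v+\bar\delta^2).
\end{equation}
Taking $g=f_0$ in \eqref{eq:basic} gives $\|u\|_n^2+\bar\Delta\leq2\langle\xi,u\rangle_n+Cv$. Let $K_0>1$. If $\rho\leq K_0^{-2}$, apply item 1 of Proposition~\ref{prop:noise} with $\eps=K_0\sqrt\rho$. By \eqref{eq:scales} and \eqref{eq:size},
\begin{equation*}
2\langle\xi,u\rangle_n\leq\tfrac12\|u\|_n^2+CK_0^2\rho+CK_0^{-3/d}(\bar\Delta+v).
\end{equation*}
Fix $K_0$ so that the last coefficient is at most $1/2$. If $\rho>K_0^{-2}$, use instead $2\langle\xi,u\rangle_n\leq\frac12\|u\|_n^2+8\sigma^2K_0^2\rho$. In both cases \eqref{eq:apriori} follows, since $\rho\leq v+\bar\delta^2$.

\emph{The upper bound.} As $\Risk(q)\leq1$, we may assume $\rho<1$. Let $\eps=\sqrt\rho\geq\delta$, so that $\Lambda(\eps)\leq\lambda$. Apply item 2 of Proposition~\ref{prop:noise} to $f_\theta-f_0$ and average over $q$. By \eqref{eq:size} and \eqref{eq:apriori},
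\begin{equation*}
\Risk(q)\leq C\bigl(\|u\|_n^2+\E_q\|f_\theta-\bar f\|_n^2+\rho+\lambda\,\E_q\|f_\theta-f_0\|_\V\bigr)\leq C\rho.
\end{equation*}

For the lower bound we distinguish two cases, using a constant $L\geq1$ that is fixed at the end of the first case. Until then, no constant depends on $L$.

\emph{Low temperatures: $\bar\delta^2>Lv$.} Here $v<1$, $\rho\leq2\bar\delta^2$ and $\bar\delta^2\geq n^{-1/3}$. Let $K_1\geq1$, and take the function $g$ of item 3 of Proposition~\ref{prop:noise} at $\eps=\bar\delta/K_1$. By \eqref{eq:scales}, $\lambda R(\eps)\leq K_1^{-3/d}\eps^2$. Apply \eqref{eq:kkt} to $c_0g$. Since $y-\bar f=\xi-u$ and $\bar\Delta\leq C\bar\delta^2$, we get
\begin{equation*}
\langle u,g\rangle_n\geq\Bigl[\frac{c_0}2-C\Bigl(K_1^{-3/d}+\frac{K_1^2}L+\frac{K_1^2}{\log n}\Bigr)\Bigr]\eps^2.
\end{equation*}
Fix $K_1$ large. The bracket is then at least $c_0/4$ for all sufficiently large $L$ and $n$. As $\|g\|_\infty\leq\eps$, we conclude that $P_n|u|\geq c\bar\delta$.

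Let $w_\theta=f_\theta^{\text{act}}+f^{\text{idle}}-f_0$. Its mean under $q$ is $u$, and its variance is at most that of $f_\theta$. Jensen's inequality, \eqref{eq:size} and \eqref{eq:apriori} give
\begin{equation*}
\E_qP_n|w_\theta|\geq c\bar\delta,\qquad\E_q\|w_\theta\|_n^2\leq C\bar\delta^2.
\end{equation*}
By the Paley-Zygmund inequality under $q\otimes P_n$, we have $\E_qP_n\Phi(w_\theta/\bar\delta)\geq c_1$ for a constant $c_1>0$.

Next, $\bar\Delta\leq C\lambda R(\bar\delta)$. If $\delta\leq1$, this follows from \eqref{eq:apriori} and $\delta^2=\lambda R(\delta)$. If $\delta>1$, it follows from \eqref{eq:basic} applied to the interpolant of Proposition~\ref{prop:noise}, since $\kappa\leq R(1)$. Lemma~\ref{lem:split} thus gives $\E_q\|f_\theta^{\text{act}}\|_\V\leq CR(\bar\delta)$. By Markov's inequality, there is a constant $K\geq2/c_1$ such that, with $q$-probability at least $c_1/4$,
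\begin{equation*}
P_n\Phi(w_\theta/\bar\delta)\geq c_1/2\geq1/K\qquad\text{and}\qquad\|f_\theta^{\text{act}}\|_\V\leq KR(\bar\delta).
\end{equation*}
This is the value of $K$ used in Proposition~\ref{prop:spread}. It depends only on the constants of Proposition~\ref{prop:noise} and of Lemmas~\ref{lem:one} to~\ref{lem:split}. Since $f^{\text{idle}}\in\mathcal S$, Proposition~\ref{prop:spread} gives $\E_qP\Phi(w_\theta/\bar\delta)\geq c_2$ for a constant $c_2>0$.

Finally, $f_\theta-f_0=w_\theta+Z_\theta$, and Lemma~\ref{lem:split} gives $\E_qP|Z_\theta|/\bar\delta\leq C(1/L+n^{-1/15})^{1/2}$. We now fix $L$ so that this is at most $c_2/2$ for large $n$. Then $\E_qP\Phi((f_\theta-f_0)/\bar\delta)\geq c_2/2$. Using $\Phi(t)\geq\bar\delta\,\Phi(t/\bar\delta)$ and Jensen's inequality, we obtain
\begin{equation*}
\Risk(q)\geq c_2^2\bar\delta^2/4\geq c\rho.
\end{equation*}
This holds for every $\beta\in[0,1)$.

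\emph{High temperatures: $\bar\delta^2\leq Lv$.} Here $\rho\leq(1+L)\bar v$, and $\bar\Delta\leq Cv$ by \eqref{eq:apriori}. Since $\Delta\geq0$, there is a set $I$ of at least $M/2$ neurons with $\Delta(q_m)\leq Cv$. Let $s_m^2=\Var_q(b_m\mid a_m)$. Given $a_1,\dots,a_M$, the output $f_\theta(x)$ is Gaussian with variance $M^{-1}\sum_ms_m^2\varphi_{a_m}(x)^2$. Any Gaussian variable $G$ satisfies $\E[\Phi(G)^2]\geq c\min(1,\Var G)$. By the concavity of $t\mapsto\min(1,t)$,
\begin{equation}\label{eq:variance}
\Risk(q)\geq\frac cM\sum_{m\in I}\E_qP[\Phi(s_m\varphi_{a_m})^2]\geq\frac cM\sum_{m\in I}\min(1,s_m^2)\inf_{x\in\Omega}q_m(a^\top\tilde x\geq1).
\end{equation}
If $\beta>0$, item 2 of Lemma~\ref{lem:one} bounds each term of the last sum below by $c\bar v$. Hence $\Risk(q)\geq c\rho$, which completes the proof of item 1.

If $\beta=0$, item 3 of Lemma~\ref{lem:one} gives $\KL(q_m\,\|\,p_1)\leq C+C\log\log(e(1+L)/\rho)$ for $m\in I$. This confines the means and covariances to a compact set of nondegenerate Gaussians, which shrinks as $\rho$ increases. The right side of \eqref{eq:variance} is therefore bounded below by a positive nondecreasing function of $\rho$. Its minimum with the low-temperature bound $c\rho$ defines $\omega$, after rescaling the argument from $\rho$ to $\rho_T$.

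It remains to prove the polylogarithmic bound. If $v\geq1$, then $\rho=1$ and we have just shown that $\Risk(q)\geq c$. If $v<1$, then $v\geq c\rho\geq n^{-1/2}$ by \eqref{eq:scales}. Lemma~\ref{lem:relu} and the first inequality in \eqref{eq:variance} give $\Risk(q)\geq\rho(\log n)^{-C}$, which completes the proof of item 2.
\end{proof}

\end{document}
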